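\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}
\numberwithin{equation}{section}

\newcommand{\xxx}{\mathcal{X}}
\newcommand{\yyy}{\mathcal{Y}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\bx}{Box}

\title{Optimal Euclidean Feature Maps for Doubling Metric Spaces\\
With A Sharp Form of Assouad's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximators of maps between metric spaces begin with a feature map, which turns points of the source space into vectors. We determine the best regularity that such a map can have on doubling spaces when the number of features is bounded. For every $\eps\in(0,1/2]$, the snowflake $(\xxx,d^{1-\eps})$ of a doubling metric space embeds into $\rr^N$ with distortion $C/\sqrt{\eps}$, where $N$ and $C$ depend only on the doubling constant. This order cannot be improved even in infinite-dimensional Hilbert space. It answers a question left open by Naor and Neiman, which Tao settled for the Heisenberg group and Ryoo for Carnot groups. We also prove that $n$-point doubling spaces embed in constant dimension with the optimal distortion $O(\sqrt{\log n})$, and we obtain the sharp statement for general moduli. Consequently, every Lipschitz map from a compact doubling space to a metric space factors through one fixed Euclidean space, with a log-Lipschitz measure-valued decoder. The proofs are elementary.
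\end{abstract}

\noindent\textbf{Keywords}: Approximation Theory, Feature Maps, Doubling Metric Spaces, Assouad's Theorem, Dimension Reduction.

\section{Introduction}

Euclidean approximators, such as neural networks, can be applied to a metric space $(\xxx,d)$ only after its points have been encoded as vectors. In the approximation theory of Kratsios, Liu, Lassas, de Hoop and Dokmani\'{c} \cite{KLLHD}, this is done by a \emph{feature map} $\varphi$, and the complexity estimates depend on the number of features and on the modulus of continuity of $\varphi^{-1}$. That theory is quantitative on doubling spaces. It is therefore natural to ask how regular a feature map on a doubling space can be if it has boundedly many coordinates.

The classical answer is Assouad's theorem \cite{Assouad}: if $\xxx$ is $\lambda$-doubling and $0<\eps\le 1/2$, then there are $N$, $D$ and $\varphi:\xxx\to\rr^N$ with
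\begin{equation}\label{eq:assouad}
 d(x,y)^{1-\eps}\le |\varphi(x)-\varphi(y)|\le D\,d(x,y)^{1-\eps}\qquad(x,y\in\xxx).
\end{equation}
One cannot take $\eps=0$. For Laakso's graphs the \emph{distortion} $D$ must be of order at least $\eps^{-1/2}$, even if $N=\infty$ \cite{Laakso,LangPlaut,LMN}. A recent preprint \cite{OpenAI} shows that $\eps=0$ is impossible even for doubling subsets of Hilbert space.

Assouad's construction attains the order $\eps^{-1/2}$, but its dimension tends to infinity as $\eps\to0$. Naor and Neiman \cite{NaorNeiman} discovered that $N$ can be taken independent of $\eps$; see also \cite{DavidSnipes}. For $\delta\in(0,1]$ they obtained
\[
 N=O\bigl(\delta^{-1}\log\lambda\bigr),\qquad D=O\bigl((\eps^{-1}\log\lambda)^{1+\delta}\bigr),
\]
and their embedding is the feature map used for Carnot groups in \cite{KLLHD}. They left open whether the order $\eps^{-1/2}$ can be reached in bounded dimension, even for the Heisenberg group. Tao \cite{Tao} proved that it can for that group, using a Nash--Moser iteration, and Ryoo \cite{Ryoo} extended his theorem to Carnot groups. Both proofs rely on the smooth structure of the group. We show that the doubling property alone suffices.

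\begin{result}[Corollary~\ref{cor:snowflake}, informal statement]
Every $\lambda$-doubling metric space satisfies \eqref{eq:assouad} with $N=N(\lambda)$ and $D=C(\lambda)/\sqrt\eps$.
\end{result}

There is a parallel gap for finite spaces. For fixed $\lambda$, an $n$-point $\lambda$-doubling space embeds into Hilbert space with distortion $O(\sqrt{\log n})$, and this is optimal \cite{GKL}. Chan, Gupta and Talwar \cite{CGT} obtained distortion $O(\log n/\sqrt{\log\log n})$ in dimension $O(\log\log n)$. In constant dimension, the best bound of which we are aware is $O(\log^{1+\delta}n)$, due to Abraham, Bartal and Neiman \cite{ABN}.

\begin{result}[Theorem~\ref{thm:finite}, informal statement]
Every $n$-point $\lambda$-doubling metric space embeds into $\rr^{N(\lambda)}$ with distortion $C(\lambda)\sqrt{\log n}$.
\end{result}

The first result is a special case of a statement about general moduli. It involves a square integral which is familiar from embeddings into Hilbert space \cite{Tessera}.

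\begin{result}[Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}, informal statement]
Let $\omega$ be a modulus which grows at least like a positive power. On every doubling space there is a feature map of bounded dimension with lower modulus $\omega$, and with upper modulus a constant multiple of
\[
 t\Bigl(\int_t^\infty\Bigl(\frac{\omega(s)}{s}\Bigr)^2\,\frac{ds}{s}\Bigr)^{1/2}.
\]
Infinitely many Hilbert space features do not give a better guarantee.
\end{result}

\paragraph{The Method} Embeddings of Assouad's type add bumps at one scale after another. If each bump is orthogonal to the increments of the map built so far, then the Lipschitz constants add in squares. This principle goes back to Nash \cite{Nash} and underlies \cite{Tao}. Without smoothness, however, the earlier increments may span all of $\rr^N$ on every ball, and no orthogonal direction is left.

We make room by altering the map already built. We keep its difference quotients inside a rectangular box which varies slowly over $\xxx$. Once they are divided by the sides of the box, the coordinates of the map are uniformly Lipschitz. By the pigeonhole principle, two of them nearly coincide on any given ball. We move the coordinate with the shorter side towards the other one, in a way which also creates the required bump. This shears the box, but the shear is almost a rotation. The squared long side therefore grows by no more than a constant times what the squared short side loses. A weighted sum of the squared sides then grows by only $O(1)$ for each bump of unit slope.

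\paragraph{Applications} We give three consequences for the setting of \cite{KLLHD}:
\begin{itemize}[noitemsep]
\item maps into arbitrary metric spaces factor exactly through a Euclidean space whose dimension does not depend on the map or on any accuracy;
\item Carnot groups have optimal feature maps, which recovers the theorems of Tao and Ryoo;
\item finite doubling graphs need only a constant number of features.
\end{itemize}

\paragraph{Outline} Section~\ref{s:def} fixes the terminology. Section~\ref{s:main} states the theorems, Section~\ref{s:app} derives the applications, and Section~\ref{s:proofs} contains the proofs.

\section{Definitions and Background}\label{s:def}

\subsection{Doubling Spaces and Gauges}

Balls $B(x,r)$ are closed, and $|\cdot|$ is the Euclidean norm. Let $\lambda\ge2$ be an integer. A metric space is \emph{$\lambda$-doubling} if every ball can be covered by $\lambda$ balls of half its radius. Subsets of such a space are $\lambda^2$-doubling. A set is \emph{$r$-separated} if its distinct points are at distance greater than $r$.

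\begin{definition}[Gauges and Their Envelopes]
Let $0<\alpha<1$. A function $\omega:(0,\infty)\to(0,\infty)$ is an \emph{$\alpha$-gauge} if $\omega(t)/t^\alpha$ is non-decreasing and its \emph{envelope}
\begin{equation}\label{eq:envelope}
 \Omega(t):=t\Bigl(\int_t^\infty\frac{\omega(s)^2}{s^3}\,ds\Bigr)^{1/2}
 =\Bigl(\int_1^\infty\frac{\omega(tu)^2}{u^3}\,du\Bigr)^{1/2}
\end{equation}
is finite.
\end{definition}

The two formulas show that $\Omega(t)/t$ is non-increasing and that $\Omega(t)/t^\alpha$ is non-decreasing. For $0<\eps\le1/2$, the function $t^{1-\eps}$ is a $\frac12$-gauge with envelope $t^{1-\eps}/\sqrt{2\eps}$.

\subsection{Frames and Boxes}

Given $\lambda$, we fix
\begin{equation}\label{eq:Meta}
 M:=10^{5\lambda^{17}},\qquad \eta:=100^{-M-1}/M.
\end{equation}
A \emph{frame} is an $M\times M$ matrix $A$ whose columns $v_1,\dots,v_M$ are non-zero and pairwise orthogonal. Its \emph{sides} are $s_l:=|v_l|$, and its \emph{box} is $\bx(A):=A[-1,1]^M$. Primes and superscripts on a frame carry over to its columns and sides. The rows of $A^{-1}$ are the vectors $v_l/s_l^2$. We compare two frames by
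\[
 \mathsf D(A,A'):=\max\bigl\{\|A^{-1}A'-I\|,\ \|(A')^{-1}A-I\|\bigr\},
\]
where $\|\cdot\|$ is the largest absolute value of an entry.

For $a>0$, the frame $A\vee a$ is obtained by stretching each column shorter than $a$ to length $a$. Thus $\bx(A)\subseteq\bx(A\vee a)$. Finally, the \emph{energy} of $A$ with respect to a permutation $\pi$ of $\{1,\dots,M\}$ is
\[
 \Psi_\pi(A):=\sum_{l=1}^M100^{\pi(l)}s_l^2 .
\]
By orthogonality, every vector in $\bx(A)$ has length at most $\Psi_\pi(A)^{1/2}$.

\section{Main Results}\label{s:main}

\subsection{General Case: Arbitrary Doubling Spaces}

\begin{theorem}[Optimal Feature Maps in Bounded Dimension]\label{thm:main}
For every $\lambda\ge2$ and $\alpha\in(0,1)$ there are $N\in\mathbb N$ and $C>0$ with the following property. For every $\lambda$-doubling metric space $(\xxx,d)$ and every $\alpha$-gauge $\omega$, there is a map $\varphi:\xxx\to\rr^N$ such that
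\[
 \omega\bigl(d(x,y)\bigr)\le|\varphi(x)-\varphi(y)|\le C\,\Omega\bigl(d(x,y)\bigr)
\]
for all distinct $x,y\in\xxx$.
\end{theorem}

The choice $\omega(t)=t^{1-\eps}$ gives the sharp form of Assouad's theorem.

\begin{corollary}[Assouad's Theorem with Optimal Distortion]\label{cor:snowflake}
For every $\lambda\ge 2$ there are $N$ and $C$ such that, for every $\lambda$-doubling metric space $(\xxx,d)$ and every $\eps\in(0,1/2]$, the space $(\xxx,d^{1-\eps})$ embeds into $\rr^N$ with distortion at most $C/\sqrt\eps$.
\end{corollary}

\subsection{Finite Spaces}

The next bound does not involve the ratio of the largest to the smallest distance.

\begin{theorem}[Optimal Distortion in Constant Dimension]\label{thm:finite}
For every $\lambda\ge2$ there are $N$ and $C$ such that every $\lambda$-doubling metric space $(\xxx,d)$ with $n\ge2$ points admits a map $\varphi:\xxx\to\rr^N$ satisfying
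\[
 d(x,y)\le|\varphi(x)-\varphi(y)|\le C\sqrt{\log n}\;d(x,y)\qquad(x,y\in\xxx).
\]
\end{theorem}

\subsection{Optimality}

The Laakso graph $\mathcal L_0$ is a single edge. To obtain $\mathcal L_{k}$ from $\mathcal L_{k-1}$, replace each edge $ab$ by six edges $au$, $um_1$, $um_2$, $m_1v$, $m_2v$, $vb$, each a quarter as long. With their path metrics, these graphs are $\lambda_0$-doubling for a universal constant $\lambda_0$ \cite{LangPlaut}. The following is the known lower bound of \cite{Laakso,LangPlaut,LMN}, written for a general modulus.

\begin{proposition}[Sharpness]\label{prop:sharp}
Scale $\mathcal L_k$ so that its edges have length $t$. Let $\omega\ge0$ be non-decreasing, and let $\varphi$ map the vertices of $\mathcal L_k$ into a Hilbert space with $|\varphi(x)-\varphi(y)|\ge\omega(d(x,y))$ for $x\ne y$. Then some edge $xy$ satisfies
\begin{equation}\label{eq:laakso}
 |\varphi(x)-\varphi(y)|^2\ge\sum_{i=1}^k16^{-i}\,\omega(4^it/2)^2 .
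\end{equation}
If $\omega$ is a gauge and $k$ is large, then the right-hand side is at least $\Omega(t)^2/36$.
\end{proposition}

Hence, for $\lambda\ge\lambda_0$, Theorem~\ref{thm:main} is optimal up to the constant $C$, for every gauge and at every distance. Since $\mathcal L_k$ has $6^k$ edges, the case $\omega(t)=t$ of \eqref{eq:laakso} shows the same for Theorem~\ref{thm:finite}.

\begin{remark}[Dependence on the Doubling Constant]
Our bounds are sharp in $\eps$, $n$ and $\omega$, but we make no such claim about $\lambda$. The proof gives $N\le\exp(\lambda^{O(1)})$ and $C\le\exp\exp(\lambda^{O(1)})$. We do not know whether distortion $C(\lambda)/\sqrt\eps$ is possible in dimension $O(\log\lambda)$.
\end{remark}

\section{Applications}\label{s:app}

\subsection{Metric Space-Valued Functions}

Embeddings with logarithmic corrections were studied by Olson and Robinson \cite{OlsonRobinson}, whose finite-dimensional results assume a condition on the set of differences. Theorem~\ref{thm:main} gives such embeddings for all compact doubling spaces. Fix $\gamma\in(1/2,1]$, and put
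\[
 \varpi(t):=t\bigl(2+\log_+(1/t)\bigr)^{\gamma},\qquad \varpi(0):=0 .
\]
We write $(\mathcal P_1(\yyy),W_1)$ for the $1$-Wasserstein space over $\yyy$.

\begin{corollary}[Exact Factorization Through a Fixed Euclidean Space]\label{cor:factor}
Let $\xxx$ be compact and $\lambda$-doubling, with diameter at most $1$. There are $N=N(\lambda)$, $C=C(\lambda,\gamma)$ and a $1$-Lipschitz map $\varphi:\xxx\to\rr^N$ such that:
\begin{enumerate}[label=(\roman*)]
\item $d(x,y)\le C\varpi(|\varphi(x)-\varphi(y)|)$ for all $x,y\in\xxx$;
\item for every metric space $\yyy$ and every $L$-Lipschitz $f:\xxx\to\yyy$, there is a map $T:\rr^N\to\mathcal P_1(\yyy)$ with $T(\varphi(x))=\delta_{f(x)}$ for all $x$, and
\[
 W_1\bigl(T(u),T(v)\bigr)\le CL\,\varpi(|u-v|)\qquad(u,v\in\rr^N).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\omega(t)=t(2+\log(1/t))^{-\gamma}$ for $t\le1$, and $\omega(t)=2^{-\gamma}\sqrt t$ for $t\ge1$. This is a $\frac12$-gauge, and $\Omega(t)/t$ is bounded because $2\gamma>1$. After rescaling, Theorem~\ref{thm:main} gives a $1$-Lipschitz $\varphi$ with $|\varphi(x)-\varphi(y)|\ge c\,\omega(d(x,y))$, where $0<c\le1$. Since $\varpi$ is increasing and $\varpi(c\,\omega(t))\ge ct$ for $t\le1$, we obtain (i).

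The function $\varpi(t)/t$ is non-increasing, and $\varpi(t)/\sqrt t$ is non-decreasing. Thus $\varpi(|u-v|)$ is a metric on $\rr^N$ whose doubling constant is bounded in terms of $N$. By \cite[Theorem~3.2]{BDS}, for a closed $\Lambda$-doubling subset $K$ of a metric space there is an $O(\log\Lambda)$-Lipschitz map $\Pi$ from that space to $\mathcal P_1(K)$ with $\Pi(u)=\delta_u$ on $K$. We apply this to $K=\varphi(\xxx)$ in the new metric, for which $f\circ\varphi^{-1}$ is $CL$-Lipschitz by (i). Then we let $T(u)$ be the push-forward of $\Pi(u)$ under $f\circ\varphi^{-1}$.
\end{proof}

In the terminology of \cite{KLLHD}, there is no encoding error and the encoding dimension is fixed. The range of $\gamma$ is optimal: taking $t=4^{-k}$ in \eqref{eq:laakso} shows that (i) cannot hold with a uniform constant when $\gamma=1/2$.

\subsection{Non-Smooth Geometries}

Carnot groups with their Carnot--Carath\'{e}odory metrics are doubling. Corollary~\ref{cor:snowflake} therefore contains the embedding theorems of \cite{Tao,Ryoo}. In particular, it covers the free nilpotent groups on which flows of rough differential equations are approximated in \cite{KLLHD}. It applies equally to compact sub-Riemannian manifolds and to doubling fractals.

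\subsection{Finite Geometries}

For a weighted graph with $n$ vertices, the feature map used in \cite{KLLHD} lists the distances to all $n$ vertices. If the path metric is $\lambda$-doubling, then Theorem~\ref{thm:finite} replaces these by $N(\lambda)$ features, with distortion $O(\sqrt{\log n})$. For example, a ball of radius $R\ge2$ in a fixed Cayley graph of polynomial growth embeds with distortion $O(\sqrt{\log R})$, in a dimension independent of $R$.

\section{Proof of Main Results}\label{s:proofs}

Section~\ref{s:lemmata} contains the linear algebra and two facts about metric spaces. Section~\ref{s:construction} builds a map for one lacunary sequence of scales. Section~\ref{s:assembly} combines boundedly many such maps. Throughout, $M$ and $\eta$ are as in \eqref{eq:Meta}.

\subsection{Technical Lemmata}\label{s:lemmata}

\begin{lemma}[Comparison of Frames]\label{lem:frames}
Let $A,A'$ be frames, let $\delta=\mathsf D(A,A')$ and let $a>0$. Then:
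\begin{enumerate}[label=(\roman*),noitemsep]
\item $s_l'\ge(1-\delta)s_l$ and $s_l\ge(1-\delta)s_l'$ for all $l$;
\item $\bx(A')\subseteq(1+M\delta)\bx(A)$;
\item $\mathsf D(A\vee a,A'\vee a)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_{kl}$ be the cosine of the angle between $v_k$ and $v_l'$, and let $\rho_{kl}=s_l'/s_k$. Then
\[
 (A^{-1}A')_{kl}=c_{kl}\,\rho_{kl},\qquad ((A')^{-1}A)_{lk}=c_{kl}/\rho_{kl}.
\]
The diagonal entries give (i), and the row sums of $A^{-1}A'$ give (ii). Passing to $A\vee a$ and $A'\vee a$ leaves $c_{kl}$ unchanged and replaces $\rho_{kl}$ by a number between $\rho_{kl}$ and $1$. The two new entries therefore lie between the two displayed ones, which gives (iii).
\end{proof}

The next lemma is the key step. All its gains and losses are proportional to the parameter $t$. This is what allows us to use it near the edge of a bump, where $t$ is small.

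\begin{lemma}[Absorption]\label{lem:absorb}
There is an absolute constant $C_0\ge1$ with the following property. Let $A^0$ be a frame, let $p\ne q$ satisfy $s_q^0\le2s_p^0$, and put
\begin{equation}\label{eq:uxi}
 u:=v_q^0,\qquad \xi:=\frac{v_q^0}{(s_q^0)^2}-\frac{v_p^0}{(s_p^0)^2}.
\end{equation}
To each frame $A$ with $\mathsf D(A,A^0)\le\eta$ and each $t\in[0,1]$ one can assign a frame $T_t(A)$, with $T_0(A)=A$, so that:
\begin{enumerate}[label=(\roman*)]
\item if $w\in\bx(A)$ and $|\theta|\le1/4$, then $w+t(\theta-\ip{\xi}{w})u\in\bx(T_t(A))$;
\item if $\pi(p)<\pi(q)$, then $\Psi_\pi(T_t(A))\le\Psi_\pi(A)$;
\item $\mathsf D(T_t(A),T_{t'}(A'))\le C_0\bigl(\mathsf D(A,A')+|t-t'|\bigr)$;
\item each column of $T_t(A)$ is a linear combination of the columns of $A$ whose coefficients have absolute sum at most $C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=s_q/s_p$, so that $\kappa\le3$ by Lemma~\ref{lem:frames}(i). Put $\mu_l=\min\{1,(s_q^0/s_l^0)^2\}$. The columns of $T_t(A)$ are defined by
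\begin{align*}
 \hat v_p&:=\frac{1+2t\kappa^2}{1+t^2\kappa^2}\,(v_p+tv_q),\\
 \hat v_q&:=\frac{1-t/2}{1+t^2\kappa^2}\,(v_q-t\kappa^2v_p),\\
 \hat v_l&:=(1+6\eta t\mu_l)\,v_l\qquad(l\ne p,q).
\end{align*}
They are pairwise orthogonal because $\ip{v_p+tv_q}{v_q-t\kappa^2v_p}=ts_q^2-t\kappa^2s_p^2=0$. Clearly $T_0(A)=A$.

\paragraph{Step 1 - The Inclusion:}
Let $E=(A^0)^{-1}A$, and write $w=Ay$ with $y\in[-1,1]^M$. Then $\ip\xi w=(Ey)_q-(Ey)_p$. Hence $\beta:=\theta-\ip\xi w$ satisfies
\[
 |\beta-(y_p-y_q)|\le\tfrac14+2M\eta,\qquad|\beta|\le3 .
\]
The vector $b:=A^{-1}u$ is the $q$-th column of $E^{-1}$. So $|b_q-1|\le\eta$, and $|b_l|\le\eta$ for $l\ne q$. Orthogonality also gives
\[
 b_l=\ip u{v_l}/s_l^2=E_{ql}\,(s_q^0/s_l)^2 .
\]
By Lemma~\ref{lem:frames}(i), it follows that $|b_p|\le2\eta\kappa^2$ and that $|b_l|\le2\eta\mu_l$ for $l\neq q$.

The vector in (i) is $A\tilde y$ with $\tilde y=y+t\beta b$. For $l\ne p,q$ we have $|\tilde y_l|\le1+6\eta t\mu_l$, as required. Moreover,
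\[
 \tilde y_q=(1-t)y_q+ty_p+t\zeta_1,\qquad \tilde y_p=y_p+t\kappa^2\zeta_2,
\]
where $|\zeta_1|\le0.26$ and $|\zeta_2|\le0.01$. Therefore
\[
 |\tilde y_p+t\kappa^2\tilde y_q|\le1+2t\kappa^2,\qquad
 |\tilde y_q-t\tilde y_p|\le1-t+0.26t+0.09t\le1-t/2 .
\]
Now (i) follows from the identity
\[
 \tilde y_pv_p+\tilde y_qv_q
 =\frac{\tilde y_p+t\kappa^2\tilde y_q}{1+t^2\kappa^2}(v_p+tv_q)
 +\frac{\tilde y_q-t\tilde y_p}{1+t^2\kappa^2}(v_q-t\kappa^2v_p).
\]

\paragraph{Step 2 - The Energy:}
The vectors $v_p+tv_q$ and $v_q-t\kappa^2v_p$ have lengths $s_p\sqrt{1+t^2\kappa^2}$ and $s_q\sqrt{1+t^2\kappa^2}$. Thus $\hat s_p\le(1+2t\kappa^2)s_p$ and $\hat s_q\le(1-t/2)s_q$. Also, $\mu_ls_l^2\le1.01s_q^2$ by Lemma~\ref{lem:frames}(i). Consequently,
\[
 \hat s_q^2-s_q^2\le-\tfrac34ts_q^2,\qquad
 \hat s_p^2-s_p^2\le40\,ts_q^2,\qquad
 \hat s_l^2-s_l^2\le14\eta\,ts_q^2\quad(l\ne p,q).
\]
If $\pi(p)<\pi(q)$, then the change in energy is at most
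\[
 100^{\pi(q)}\,ts_q^2\Bigl(-\frac34+\frac{40}{100}+14\eta M\,100^M\Bigr)\le0 .
\]

\paragraph{Step 3 - Stability:}
We have $T_t(A)=AK(t,\kappa)$, where $K$ is diagonal except for one $2\times2$ block. That block is a fixed smooth function of $(t,\kappa)\in[0,1]\times[0,3]$, with determinant at least $1/2$. The other diagonal entries lie in $[1,2]$ and are $1$-Lipschitz in $t$. So $K$ and $K^{-1}$ have bounded entries, with at most two non-zero entries in each row and column. This proves (iv).

Lemma~\ref{lem:frames}(i) gives $|\kappa-\kappa'|\le6\,\mathsf D(A,A')$. With $K=K(t,\kappa)$ and $K'=K(t',\kappa')$, part (iii) follows from
\[
 (AK)^{-1}A'K'-I=K^{-1}(A^{-1}A'-I)K'+K^{-1}(K'-K)
\]
and from the same identity with the two frames exchanged.
\end{proof}

\begin{lemma}[Two Coordinates Nearly Coincide]\label{lem:pigeon}
Let $\xxx$ be $\lambda$-doubling, and let $\psi_1,\dots,\psi_M:B(z,40r)\to\rr$ be $2$-Lipschitz functions vanishing at $z$. Then there are $p\ne q$ such that $|\psi_p-\psi_q|\le r/100$ on $B(z,40r)$.
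\end{lemma}

\begin{proof}
The ball is covered by $\lambda^{17}$ balls of radius $40r/2^{17}$. It therefore has a subset $S$ of at most $\lambda^{17}$ points which comes within $r/1000$ of each of its points. Divide $[-80r,80r]$ into $32000$ intervals of length $r/200$. Since $M>32000^{|S|}$, two of the functions take values in the same interval at each point of $S$. They differ by at most $r/200+4r/1000$ on the ball.
\end{proof}

The last lemma is a standard way of enlarging balls to a nested family; compare \cite{LangSchlichenmaier}.

\begin{lemma}[Nested Neighbourhoods]\label{lem:nested}
Let $r_{j+1}\le r_j/12$ for $j\ge0$. Let $Z_j\subseteq\xxx$ be $100r_j$-separated, and empty for large $j$. There are sets
\[
 B(z,5r_j)\subseteq U_{j,z}\subseteq B(z,6r_j)\qquad(z\in Z_j)
\]
such that, whenever $i>j$, each $U_{i,z'}$ is either contained in $U_{j,z}$ or disjoint from it.
\end{lemma}

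\begin{proof}
We use downward induction on $j$. Let $U_{j,z}$ be the union of $B(z,5r_j)$ and all sets $U_{i,z'}$, $i>j$, which meet this ball. These sets have diameter at most $12r_{j+1}\le r_j$, so $U_{j,z}\subseteq B(z,6r_j)$. In particular, the sets of level $j$ are pairwise disjoint.

Suppose that a set $U$ of level greater than $j$ meets $U_{j,z}$. If it meets the ball, it was included. Otherwise it meets an included set $U'$, and by induction one of $U,U'$ contains the other. Since $U'$ meets the ball and $U$ does not, $U\subseteq U'$.
\end{proof}

\subsection{The Construction Along a Lacunary Sequence of Scales}\label{s:construction}

Fix $\alpha\in(0,1)$, and let $\Delta$ be the smallest power of $2$ with
\begin{equation}\label{eq:Delta}
 \Delta\ge480\,C_0/\eta\qquad\text{and}\qquad\Delta^{\alpha}\ge4000\,C_0 .
\end{equation}
From now on, $C$ denotes constants which depend only on $\lambda$ and $\alpha$.

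\begin{proposition}[One Block of Features]\label{prop:block}
Let $\xxx$ be finite and $\lambda$-doubling, and let $r_j=r_0\Delta^{-j}$ with $r_0\ge\diam\xxx$. For $j\ge0$, let $Z_j\subseteq\xxx$ be $100r_j$-separated, and empty for large $j$. Let $a_j>0$ satisfy $a_{j+1}\le\Delta^{1-\alpha}a_j$, and put
\[
 \sigma_j^2:=a_0^2+\max_{x\in\xxx}\sum_{i<j}\Bigl((a_{i+1}^2-a_i^2)_++a_i^2\,\mathbf 1\{d(x,Z_i)\le4r_i\}\Bigr).
\]
Then there is a map $f:\xxx\to\rr^M$ such that:
\begin{enumerate}[label=(\roman*)]
\item if $z\in Z_j$, $d(x,z)\le r_j$ and $3r_j\le d(y,z)\le40r_j$, then $|f(x)-f(y)|\ge a_jr_j/400$;
\item if $d(x,y)\le r_k$, then $|f(x)-f(y)|\le C\sum_{j\ge k}\sigma_jr_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the sets $U_{j,z}$ from Lemma~\ref{lem:nested}. Call an ordered pair $P=(x,y)$ a \emph{$j$-pair} if $d(x,y)\le80r_j$; we allow $x=y$. For each $j\ge 0$ we construct a map $f_j:\xxx\to\rr^M$, a permutation $\pi_j(x)$ for each point $x$, and a frame $A_j(P)$ for each $j$-pair $P=(x,y)$. They will satisfy:
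\begin{enumerate}[label=(I\arabic*)]
\item\label{I1} $f_j(x)-f_j(y)\in d(x,y)\bx(A_j(P))$, and all sides of $A_j(P)$ are at least $a_j$;
\item\label{I2} if the points of $P$ and $P'$ together form a set of diameter $\delta\le80r_j$, then
\[
 \mathsf D(A_j(P),A_j(P'))\le\eta\,\delta/(80r_j);
\]
\item\label{I3} $\pi_j$ is constant on every set $U_{i,z}$ with $i\ge j$.
\end{enumerate}
We start with $f_0=0$, $A_0\equiv a_0I$ and $\pi_0\equiv\mathrm{id}$. Suppose that stage $j$ is complete, and write $r=r_j$. Note that $80r_{j+1}\le r$.

\paragraph{Step 1 - Ordering the Sides:}
Fix $z\in Z_j$, and let $A^0:=A_j(z,z)$. By \ref{I3}, $\pi_j$ takes a single value $\pi$ on $U_{j,z}$. As long as there are indices with $\pi(k)<\pi(l)$ and $s_l^0>2s_k^0$, exchange $\pi(k)$ and $\pi(l)$. Each exchange strictly decreases $\Psi_\pi(A)$ for \emph{every} frame $A$ with $\mathsf D(A,A^0)\le\eta$, because such a frame has $s_l>s_k$. The process therefore stops, at a permutation $\pi_z$ for which
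\begin{equation}\label{eq:order}
 \pi_z(k)<\pi_z(l)\quad\Longrightarrow\quad s_l^0\le2s_k^0 .
\end{equation}
Put $\pi_{j+1}=\pi_z$ on $U_{j,z}$ for each $z\in Z_j$, and $\pi_{j+1}=\pi_j$ elsewhere. By Lemma~\ref{lem:nested}, \ref{I3} is preserved.

\paragraph{Step 2 - Altering the Map:}
Let $\psi_1,\dots,\psi_M$ be the coordinates of $(A^0)^{-1}(f_j-f_j(z))$. By \ref{I1}, \ref{I2} and Lemma~\ref{lem:frames}(ii), they are $2$-Lipschitz on $B(z,40r)$. Choose $p,q$ by Lemma~\ref{lem:pigeon}, named so that $\pi_z(p)<\pi_z(q)$. By \eqref{eq:order}, Lemma~\ref{lem:absorb} applies to $A^0,p,q$. Denote the resulting objects by $u_z$, $\xi_z$ and $T^z_t$. We have $\ip{\xi_z}{u_z}=1$ and $|\xi_z|\le2/a_j$.

On $B(z,40r)$ define
\[
 g_z:=\ip{\xi_z}{f_j-f_j(z)}=\psi_q-\psi_p,\qquad
 \tau_z:=g_z-\frac{d(\cdot,z)-2r}{4},\qquad
 \chi_z:=\frac{(\tau_z)_+^2}{2r}.
\]
Then $|g_z|\le r/100$. The function $\tau_z$ is $5$-Lipschitz and at most $r$, and it is negative wherever $d(\cdot,z)\ge3r$. Extend $\chi_z$ by zero, and set
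\[
 f_{j+1}:=f_j-\sum_{z\in Z_j}\chi_z\,u_z .
\]
The balls $B(z,40r)$, $z\in Z_j$, are disjoint, so the alterations do not interact.

\paragraph{Step 3 - Updating the Frames:}
Let $P=(x,y)$ be a $(j+1)$-pair, so that $d(x,y)\le r$. If $x$ lies in no set $U_{j,z}$, then $f_{j+1}=f_j$ at $x$ and at $y$. In this case we put $t(P):=0$ and $A_{j+1}(P):=A_j(P)\vee a_{j+1}$, and \ref{I1} is preserved.

Suppose that $x\in U_{j,z}$. Then $x,y\in B(z,7r)$, and $\mathsf D(A_j(P),A^0)\le\eta$ by \ref{I2}. By the mean value theorem, there is a number $t(P)\in[0,1]$ between $\tau_z(x)_+/r$ and $\tau_z(y)_+/r$ such that
\[
 \chi_z(x)-\chi_z(y)=t(P)\bigl(\tau_z(x)-\tau_z(y)\bigr).
\]
We put
\[
 A_{j+1}(P):=T^z_{t(P)}\bigl(A_j(P)\bigr)\vee a_{j+1}.
\]
For $x\ne y$, let
\[
 w=\frac{f_j(x)-f_j(y)}{d(x,y)},\qquad\theta=\frac{d(x,z)-d(y,z)}{4\,d(x,y)}.
\]
Then $|\theta|\le1/4$ and
\[
 \frac{f_{j+1}(x)-f_{j+1}(y)}{d(x,y)}=w+t(P)\bigl(\theta-\ip{\xi_z}{w}\bigr)u_z .
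\]
Thus \ref{I1} at stage $j+1$ follows from Lemma~\ref{lem:absorb}(i).

To verify \ref{I2}, let the points of $P$ and $P'$ form a set of diameter $\delta\le80r_{j+1}$. If $t(P)=t(P')=0$, then Lemma~\ref{lem:frames}(iii) suffices. Otherwise one of these points is within $3r$ of some $z\in Z_j$, so all of them lie in $B(z,4r)\subseteq U_{j,z}$. Both frames are then updated by $T^z$, and $|t(P)-t(P')|\le5\delta/r$. By Lemma~\ref{lem:frames}(iii), Lemma~\ref{lem:absorb}(iii) and \eqref{eq:Delta},
\[
 \mathsf D\bigl(A_{j+1}(P),A_{j+1}(P')\bigr)
 \le C_0\Bigl(\frac{\eta\delta}{80r}+\frac{5\delta}{r}\Bigr)
 \le\frac{6C_0\delta}{r}\le\frac{\eta\,\delta}{80r_{j+1}} .
\]
This completes the induction. The maps $f_j$ are eventually equal, and we call their final value $f$.

\paragraph{Step 4 - The Upper Bound:}
Let $P=(x,y)$ be a $(j+1)$-pair. We compare its energies at stages $j$ and $j+1$. Replacing $\pi_j(x)$ by $\pi_{j+1}(x)$ does not increase the energy, by Step~1. Applying $T^z_{t(P)}$ does not increase it either, by Lemma~\ref{lem:absorb}(ii). Only the operation $\vee\,a_{j+1}$ remains.

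If $t(P)=0$, it adds at most $(a_{j+1}^2-a_j^2)_+$ to each squared side, by \ref{I1}. If $t(P)\ne0$, it adds at most $a_{j+1}^2\le(a_{j+1}^2-a_j^2)_++a_j^2$,and in that case $d(x,Z_j)\le4r_j$. Summing over the stages gives
\begin{equation}\label{eq:energy}
 \Psi_{\pi_j(x)}\bigl(A_j(x,y)\bigr)\le M\,100^M\sigma_j^2
 \qquad\text{for every $j$-pair $(x,y)$.}
\end{equation}
If $d(x,y)\le r_k$, then \ref{I1} and \eqref{eq:energy} give $|f_k(x)-f_k(y)|\le C\sigma_kr_k$. Since $0\le\chi_z\le r_j/2$ and $u_z$ is a column of $A_j(z,z)$, we also have $|f_{j+1}-f_j|\le C\sigma_jr_j$ everywhere. Summing over $j\ge k$ proves (ii).

\paragraph{Step 5 - The Lower Bound:}
Let $j,z,x,y$ be as in (i), and write $r=r_j$ and $\xi=\xi_z$. We have $\tau_z(x)\ge0.24r$, so $\chi_z(x)\ge0.028r$, whereas $\chi_z(y)=0$. Hence
\begin{equation}\label{eq:gap}
 \ip{\xi}{f_{j+1}(y)-f_{j+1}(x)}=g_z(y)-g_z(x)+\chi_z(x)\ge0.008\,r .
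\end{equation}
Later stages may move $x$ and $y$ far in $\rr^M$. We show that they change the functional $\xi$ very little.

Fix $o\in\{x,y\}$. For $i\ge j$, let $h_i$ be the maximum of $|\ip\xi v|$ over the columns $v$ of $A_i(o,o)$. By \ref{I2} and \eqref{eq:uxi}, $h_j\le1+2\eta\le2$. Each column at stage $i+1$ is either a combination as in Lemma~\ref{lem:absorb}(iv), or has length exactly $a_{i+1}$. Thus
\[
 h_{i+1}\le\max\{C_0h_i,\ 2a_{i+1}/a_j\},
 \qquad\text{and so}\qquad
 h_i\le2\,(C_0\Delta^{1-\alpha})^{i-j}.
\]
Suppose that $f_{i+1}(o)\ne f_i(o)$. Then $o\in B(z',3r_i)$ for some $z'\in Z_i$, and the change is a column of $A_i(z',z')$ multiplied by a number of absolute value at most $r_i/2$. By \ref{I2}, this column is a combination of the columns of $A_i(o,o)$ whose coefficients have absolute sum at most $1+M\eta\le2$. Therefore $|\ip\xi{f_{i+1}(o)-f_i(o)}|\le h_ir_i$. By \eqref{eq:Delta},
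\[
 |\ip\xi{f(o)-f_{j+1}(o)}|\le2r\sum_{k\ge1}(C_0\Delta^{-\alpha})^k\le0.001\,r .
\]
With \eqref{eq:gap}, this gives $\ip\xi{f(y)-f(x)}\ge r/200$. Since $|\xi|\le2/a_j$, we obtain (i).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:finite}}\label{s:assembly}

Both proofs use the same decomposition. Let $\xxx$ be finite and $\lambda$-doubling, with at least two points. Consider the numbers $r\in2^{\mathbb Z}$ for which $32r$ exceeds the smallest positive distance in $\xxx$. For each of them, choose a maximal $r$-separated set $\mathcal N(r)$, so that every point of $\xxx$ is within $r$ of $\mathcal N(r)$. For smaller $r$, put $\mathcal N(r)=\emptyset$.

A ball of radius $100r$ is covered by $\lambda^9$ balls of radius $r/4$, so it contains at most $\lambda^9$ points of $\mathcal N(r)$. A greedy colouring therefore splits $\mathcal N(r)$ into $\lambda^9$ classes, each $100r$-separated and possibly empty.

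Split $2^{\mathbb Z}$ into $\log_2\Delta$ geometric progressions of ratio $\Delta$. In each progression choose a term $r_0\ge\diam\xxx$, and put $r_j=r_0\Delta^{-j}$. A \emph{block} is a choice of a progression and a colour. There are $\lambda^9\log_2\Delta$ blocks, and we put
\[
 N:=M\lambda^9\log_2\Delta .
\]
Given $x\ne y$, let $r\in2^{\mathbb Z}$ satisfy $16r\le d(x,y)<32r$. Then there are $z,z'\in\mathcal N(r)$ with
\begin{equation}\label{eq:pair}
 d(x,z),\ d(y,z')\le r,\qquad 15r\le d(y,z),\ d(x,z')\le33r .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\xxx$ is finite. For each block, let $Z_j$ be its colour class in $\mathcal N(r_j)$, and let $a_j=\omega(32r_j)/r_j$. Since $\omega$ is an $\alpha$-gauge, $a_{j+1}\le\Delta^{1-\alpha}a_j$. Apply Proposition~\ref{prop:block} to each block, and let $\varphi:\xxx\to\rr^N$ be $400$ times the direct sum of the resulting maps. By \eqref{eq:pair} and Proposition~\ref{prop:block}(i),
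\[
 |\varphi(x)-\varphi(y)|\ge\omega(32r)\ge\omega(d(x,y)).
\]

For the upper bound, fix a block, with map $f$. We have $\sigma_j^2\le2\sum_{i\le j}a_i^2$. Since $\omega$ is increasing and $\int_{\Delta^m}^{2\Delta^m}u^{-3}\,du=\frac38\Delta^{-2m}$, it follows from \eqref{eq:envelope} that
\[
 \sigma_j^2r_j^2\le2\sum_{m\ge0}\Delta^{-2m}\,\omega(32r_j\Delta^m)^2\le\tfrac{16}{3}\,\Omega(32r_j)^2 .
\]
Let $k$ be the largest index with $d(x,y)\le r_k$, so that $r_k<\Delta\,d(x,y)$. Proposition~\ref{prop:block}(ii) and the two monotonicity properties of $\Omega$ give
\[
 |f(x)-f(y)|\le C\sum_{j\ge k}\Delta^{-\alpha(j-k)}\,\Omega(32r_k)\le C\,\Omega(d(x,y)).
\]
Summing over the blocks proves the finite case.

Now let $\xxx$ be arbitrary, and fix $x_0\in\xxx$. Each finite subset $S\ni x_0$ is $\lambda^2$-doubling. It therefore has a map $\varphi_S$ as in the theorem, with $\varphi_S(x_0)=0$ and with $N,C$ independent of $S$. For fixed $x\ne x_0$, the vectors $\varphi_S(x)$ with $S\ni x$ lie in the compact ball of radius $C\,\Omega(d(x,x_0))$. Take the pointwise limit along an ultrafilter containing all the families $\{S:x\in S\}$. Both inequalities pass to the limit.
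\end{proof}

For finite spaces we keep only those bumps at which the cardinality of balls grows. Charging scales to local growth is a well-known device; see \cite{KLMN,ABN}.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take $\alpha=1/2$. Call $z\in\mathcal N(r)$ \emph{light} if
\[
 \#B(z,5r)\le\tfrac12\,\#B(z,40r).
\]
For each block, let $Z_j$ consist of the light points of its colour in $\mathcal N(r_j)$, and let $a_j=1$. Let $\varphi$ be $400$ times the direct sum of the maps given by Proposition~\ref{prop:block}.

In \eqref{eq:pair} we have $14r\le d(z,z')\le34r$. So the balls $B(z,5r)$ and $B(z',5r)$ are disjoint, and both lie in $B(z,40r)\cap B(z',40r)$. Hence at least one of $z,z'$ is light. Proposition~\ref{prop:block}(i), with $x$ and $y$ exchanged if necessary, gives
\[
 |\varphi(x)-\varphi(y)|\ge r\ge d(x,y)/32 .
\]

Next fix a block and a point $x$. Suppose that $i<j$, and that $z_i\in Z_i$ and $z_j\in Z_j$ satisfy $d(x,z_i)\le4r_i$ and $d(x,z_j)\le4r_j$. Then $B(z_j,40r_j)\subseteq B(z_i,5r_i)$. As $z_i$ is light,
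\[
 \#B(z_j,40r_j)\le\tfrac12\,\#B(z_i,40r_i).
\]
Therefore $d(x,Z_i)\le4r_i$ for at most $1+\log_2n$ indices $i$, and $\sigma_j^2\le2+\log_2n$ for all $j$. By Proposition~\ref{prop:block}(ii), the map of each block is $C\sqrt{\log n}$-Lipschitz. Thus $32\varphi$ has the required properties.
\end{proof}

\subsection{Supporting Results and Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Call $|\varphi(a)-\varphi(b)|/d(a,b)$ the \emph{stretch} of the pair $a,b$. Let $ab$ be an edge of an earlier generation, with length $\ell$ and stretch $S$. Let $S'$ be the largest stretch among the six edges which replace it.

Each side of the quadrilateral with vertices $\varphi(a),\varphi(m_1),\varphi(b),\varphi(m_2)$ has length at most $S'\ell/2$. In a Hilbert space, the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides. Since $d(m_1,m_2)=\ell/2$, we obtain
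\[
 (S')^2\ge S^2+\omega(\ell/2)^2/\ell^2 .
\]
Following an edge of largest stretch through $\ell=4^kt,\dots,4t$ proves \eqref{eq:laakso}.

Finally, cover $[1,\infty)$ by the intervals $[4^{i-1}/2,4^i/2]$, $i\ge1$, in \eqref{eq:envelope}. This gives
\[
 \Omega(t)^2\le32\sum_{i\ge1}16^{-i}\,\omega(4^it/2)^2,
\]
which implies the last assertion.
\end{proof}

\end{document}
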